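# When Does the Bubble Burst? Equilibrium Selection in the Bubble Riding Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bubble riding game of Tangpi and Wang, traders enter at varying times and the bubble bursts when their average inventory falls to a threshold. We study the large-population law of this burst time for linear price impact, a constant threshold, and trading rates within a bounded distance of the no-bubble strategy. The mean field game (MFG) does not determine this law, since it may have several deterministic burst dates or none. We show that the game has a potential, which involves the running minimum of the inventory. If its minimizer is unique and non-degenerate, it gives the limiting law explicitly as a common noise vanishes.

We then prove that exact closed-loop Nash equilibria of the $N$-player game exist and obey the same principle, without common noise, in two regimes. If expecting a later burst raises demand, they select a single date, for almost every initial inventory and sufficiently large idiosyncratic volatility. If it lowers demand, they converge for every volatility, and the limit can be random. In a simple specification, every continuous hazard rate that vanishes on a long enough initial interval arises from some distribution of entry times.

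## 1. Introduction

An investor who knowingly holds an overpriced asset is betting on the date of the crash. The two best known theories of bubbles treat this date differently. Abreu and Brunnermeier [1] derive it from the selling pressure of rational traders. Johansen, Ledoit and Sornette [12] describe it by a hazard rate, attributed to imitation among noise traders.

Tangpi and Wang [19] placed the first mechanism in a stochastic differential game of optimal execution. Traders join at different times, and the bubble bursts either from an outside shock or when their average inventory becomes too small. They prove that the MFG has an equilibrium when the threshold is strictly increasing, and [20] treats price-dependent entry. These results leave open when the bubble bursts in a large finite market. Indeed, we shall see that with a constant threshold the MFG can have three deterministic burst dates, or none.

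General limit theory cannot settle the question. Where it applies, it identifies limits of closed-loop Nash equilibria only as possibly random MFG equilibria; see Lacker [15]. Selection theorems require more structure. Cecchin, Dai Pra, Fischer and Pelino [5] treat feedback equilibria of a two-state game. For diffusions, Delarue and Foguen Tchuendom [9] and Cecchin and Dianetti [7] treat linear-quadratic models. Daudin, Jackson and Seeger [8] recently proved that open-loop equilibria of smooth submodular potential games, if they exist, select the minimizer of the potential for generic initial conditions. They leave the closed-loop case open. None of these results allows a cost that depends on a hitting time of the population.

Our analysis rests on two observations. The first is that the bubble game has a potential. It appears when the average inventory is reflected at the threshold, although the game itself changes regime there. If the minimizing path crosses the threshold at its first contact, the burst occurs at that moment. If it slides along the threshold, the burst is random, with an explicit hazard rate (Theorem 2.2).

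The second observation concerns finite populations, where a trader can be pivotal for the crash. We show that this moves the average trading rate by $O(N^{-1/2})$, conditionally on any history with moderate inventories, with a constant that does not grow with the idiosyncratic volatility $\sigma$. The aggregate noise has size $\sigma N^{-1/2}$. For large fixed $\sigma$ it therefore dominates the strategic effect, and this yields selection by exact closed-loop equilibria (Theorem 2.3). That theorem assumes that demand is monotone in the expected burst date. It needs large $\sigma$ only in the increasing case.

Several of our tools have a history. The Burgers equation is used for selection in [9], and vanishing common noise selects minimizers of a potential in [6]. Variational formulas for convex conservation laws with boundary data are due to LeFloch [17] and Joseph and Veerappa Gowda [13], and the link between Neumann problems and reflected control is in Lions [18]. Comparison with translated equilibria goes back to Frankel and Pauzner [10] and also drives [8]. The principle that few players can be pivotal appears in [2, 11].

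Section 2 states the model and the results. Section 3 solves a one-dimensional reduced game. Sections 4 and 5 prove the two theorems, and Section 6 applies them. The Appendix contains two existence proofs.

## 2. The Bubble Riding Model and Main Results

### 2.1. The N-Player Game

Player $i$ enters at time $t^i\in[0,T]$ with inventory $\iota^i$. As in [19], equilibria are defined for each realization of these data, so we take them to be deterministic. Put
$$F^N(t)=\frac1N\sum_i 1_{\{t^i\le t\}},\qquad I^N(t)=\frac1N\sum_i \iota^i1_{\{t^i\le t\}}.$$

**Assumption (MA).**

- **(MA1)** $\kappa,\sigma,\zeta>0$ and $\phi,c,\delta\ge0$. The bubble trend $b:[0,T]\times[0,1]\to\mathbb R_+$ and the exogenous intensity $k:[0,T]\to\mathbb R_+$ are continuous. The loss amplitude $\beta:[0,T]\to[0,1]$ is $C^1$.
- **(MA2)** $F\in C^2[0,T]$ is nondecreasing, $F(0)>0$ and $F(T)=1$. Moreover $I=\iota_0F(0)+\iota\,(F-F(0))$ for constants $\iota_0>\zeta$ and $\iota$.
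- **(MA3)** $F^N\to F$ and $I^N\to I$ uniformly, and $\sup_N\frac1N\sum_i(\iota^i)^2<\infty$.

We assume (MA) throughout. The independent entry data of [19] satisfy (MA3) almost surely, with $\iota_0=\iota$. The coefficients below are built from a pair $(F,I)$. In the $N$-player game they are built from $(F^N,I^N)$, and we usually omit the superscript.

Inventories and trading rates vanish before entry. Afterwards
$$dX^i_t=\alpha^i_t\,dt+\sigma\,dW^i_t,\qquad X^i_{t^i}=\iota^i, \tag{2.1}$$
with independent Brownian motions $W^i$. Let $M=\frac1N\sum_iX^i$ and $\bar\alpha=\frac1{NF}\sum_i\alpha^i$. The endogenous and the actual burst times are
$$\tau=\inf\{t:M_t\le\zeta F(t)\}\wedge T,\qquad \tau^*=\tau\wedge\tau^e,$$
where the exogenous time $\tau^e$ has intensity $k$.

Write $b_t=b(t,F(t))$ and $\gamma_t=\int_0^tb_s\,ds$. We omit the Brownian part of the price, which does not affect expected costs. The remaining price change is
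$$S_t=S^b_t+\delta\int_0^t\bar\alpha_s\,ds,\qquad S^b_t=\gamma_{t\wedge\tau^*}-\beta_{\tau^*}\gamma_{\tau^*}1_{\{t\ge\tau^*\}}.$$
Player $i$ minimizes the expectation of
$$\mathcal C^i=\int_{t^i}^T\big(\kappa(\alpha^i_t)^2+\phi(X^i_t)^2\big)dt+c(X^i_T)^2-\int_{(t^i,T]}X^i_t\,dS_t .$$

To define the strategies, let $\delta'=\delta/(2\kappa)$ and $r=a-\delta'-Fp$, where
$$a'=a^2-\frac\phi\kappa,\qquad p'=(2a-\delta')p-Fp^2+\frac{\delta'a}{F},\qquad dq=rq\,dt-p\,dI, \tag{2.2}$$
with $a(T)=c/\kappa$ and $p(T)=q(T)=0$. These equations are globally solvable for the limit data. Indeed $a\ge0$, and $z=a-Fp$ solves $z'=z^2-\delta'z-\phi/\kappa+(F'/F)(z-a)$, so it stays nonnegative and bounded backward in time. By continuous dependence, the $N$-player coefficients exist for large $N$ and converge uniformly.

Fix $K>\gamma_Te^{T\|r\|_\infty}/\kappa$, computed from the limit data. An admissible strategy is
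$$\alpha^i_t=-a_tX^i_t+p_tM_t+q_t+\xi^i_t,\qquad |\xi^i_t|\le K,\quad t\ge t^i. \tag{2.3}$$
For $\xi^i=0$ this is the mean field strategy without a bubble; compare [4]. The bound on $\xi^i$ replaces the compact action set of [19]. When $\phi=c=0$ we have $a=p=q=0$, and the two restrictions coincide.

We use the weak, or closed-loop, formulation. A reference space carries $N$ Brownian motions, which drive the inventories without drift, and an independent $\tau^e$. Each $\xi^i$ is progressively measurable for the filtration generated by all of them. A profile $\xi$ determines the Girsanov measure $\mathbb P$ under which (2.1) holds. It is a *Nash equilibrium* if no player can lower her expected cost by changing her own $\xi^i$.

### 2.2. The Limiting MFG

We allow a common order flow of size $\varepsilon\ge0$. A common filtration carries a Brownian motion $B$, a time $\tau^e$ of intensity $k$, and possibly more randomness. Independently of it, a representative player has a Brownian motion $W$, an entry time $\mathcal T\sim F$, and a square integrable initial inventory with $\mathbb E[X_{\mathcal T}1_{\{\mathcal T\le t\}}]=I(t)$.

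Given $(M,\bar\alpha)$ adapted to the common filtration, she minimizes the cost above over controls (2.3), subject to $dX=\alpha\,dt+\sigma\,dW+\varepsilon\,dB$ after entry. In an *equilibrium*, $M_t$ and $F(t)\bar\alpha_t$ are the conditional means of her optimal $X_t$ and $\alpha_t$ given the common information. Thus $\tau^e$ is a common shock, as in the finite game and in [20].

In both games we write $\bar{\mathbb P}=\mathbb P(\,\cdot\mid\tau^e>T)$. Since
$$\mathbb P(\tau^*>t)=e^{-\int_0^tk}\,\bar{\mathbb P}(\tau>t),$$
it suffices to find the law of $\tau$ under $\bar{\mathbb P}$. We call it the *burst law*. An equilibrium with $\varepsilon=0$ is *deterministic* if its burst law is a Dirac mass.

### 2.3. The Potential and the Main Results

Define
$$D_t=e^{-\int_0^t(r+k)},\qquad \Phi_t=e^{\int_0^t(a-Fp)},\qquad \omega=\frac{\Phi F}{D},\qquad H_t=\frac1{2\kappa}\int_0^tD\,(b-k\beta\gamma)\,ds,$$
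$$G=H-\frac{D\beta\gamma}{2\kappa},\qquad g=H-D\Big[(\iota-\zeta)\frac{F'}F+q-\zeta(a-Fp)\Big],\qquad y_0=F(0)(\iota_0-\zeta).$$
For the limit data, $\omega,g,G$ are $C^1$ and do not depend on $\iota_0$ or $\sigma$. The number $G(\theta)$ measures the demand for the asset when the burst is expected at $\theta$. One computes
$$G'=\frac D{2\kappa}\big[(1-\beta)b+(r\beta-\beta')\gamma\big]. \tag{2.4}$$

**Definition 2.1.** For $v\in L^2(0,T)$ let $x^v_t=y_0+\int_0^t\omega(v-g)\,ds$ and $L^v_t=\max_{s\le t}(x^v_s)^-$. The *potential* is
$$J(v)=\frac12\int_0^T\omega\,(v-G(T))^2\,dt-\int_0^TG'(t)\,L^v_t\,dt .$$
For a minimizer $v$, set
$$\theta_v=\inf\{t:x^v_t<0\}\wedge T,\qquad t_v=\inf\{t:x^v_t=0,\ g(t)=G(t)\}\wedge\theta_v,$$
$$h_v=\frac{-g'}{G-g}\,1_{\{x^v=0\}}\quad\text{on }[0,t_v).$$
We call $y_0$ *regular* if all minimizers have the same $\theta_v$, which is then denoted by $\theta^*(y_0)$.

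Before the burst, $x^v$ is the rescaled excess of inventory over the threshold. The potential also depends on the continuation of this path after the burst, which is never observed.

**Theorem 2.2.** *For each $\varepsilon>0$ the MFG has a unique equilibrium. Let $\mu^\varepsilon$ be its burst law, and let $\varepsilon\to0$.*

*(a) If $G$ is strictly increasing, almost every $y_0>0$ is regular. For regular $y_0$, $\mu^\varepsilon\Rightarrow\mu^*:=\delta_{\theta^*(y_0)}$.*

*(b) Let $G$ be arbitrary and suppose that $J$ has a unique minimizer $v$. Then $h_v\ge0$ a.e., and the $\bar{\mathbb P}$-law of $\tau\wedge t_v$ converges to the law $\mu^*$ given by*
$$\mu^*((t,T])=1_{\{t<t_v\}}\exp\Big(-\int_0^th_v\,ds\Big). \tag{2.5}$$
*If $v$ is non-degenerate, meaning that $t_v=\theta_v$ or $\int_0^{t_v}h_v=\infty$, then $\mu^\varepsilon\Rightarrow\mu^*$.*

*(c) If $G$ is strictly decreasing, the minimizer is unique and $\mu^\varepsilon\Rightarrow\mu^*$ without further conditions.*

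Our main result concerns the finite game, which has no common order flow. Let
$$\Gamma(\theta)=\int_0^\theta\omega_t\,\big(g(t)-G(\theta)\big)\,dt .$$
A deterministic burst date $\theta<T$ must solve $\Gamma(\theta)=y_0$.

**Theorem 2.3.** *Nash equilibria exist for all large $N$. The burst laws of any sequence of Nash equilibria converge to $\mu^*$ in each of the following cases.*

*(i) $G$ is strictly decreasing.*

*(ii) $G$ and $\Gamma$ are strictly increasing. Every $y_0>0$ is then regular.*

*(iii) $G$ is strictly increasing, $y_0$ lies outside a Lebesgue null set, and $\sigma\ge\sigma_0$. Here $\sigma_0$ depends on the other data, including $y_0$, $K$ and the bound in (MA3), but not on $N$.*

Case (iii) includes games with three deterministic equilibria (Example 6.2). Case (i) has the following consequence.

**Corollary 2.4.** *Let $\phi=c=0$, $\delta>0$, $\beta\equiv1$ and $\iota_0=\iota$, and let $b>0$ depend on time only. Suppose that $t_1<T$ satisfies $2\kappa(\iota-\zeta)<\int_0^{t_1}\gamma_t\,dt$. Let $h\ge0$ be continuous on $[0,T]$ and vanish on $[0,t_1]$.*

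*Then there is an entry distribution $F$ such that, for every $\sigma>0$ and every sequence of Nash equilibria,*
$$\bar{\mathbb P}(\tau>t)\longrightarrow e^{-\int_0^th},\qquad t<T.$$
*If $h\not\equiv0$, the MFG with $\varepsilon=0$ has no deterministic equilibrium.*

Taking $k=0$, we obtain a crash hazard rate in a market whose only shocks are independent and individual. It is suggested in [19, Section 6.1] that existence should not require a strictly increasing threshold. The corollary shows that the requirement cannot simply be dropped once $\phi=c=0$ is allowed.

## 3. General Framework: The Reduced Game

In this section $\omega>0$, $g$ and $G$ are arbitrary $C^1$ functions, and $y_0>0$. For a path $y$, let $\operatorname{hit}(y)=\inf\{t:y_t\le0\}\wedge T$. We write $\mathbb E_t$ for conditional expectation at time $t$.

Let $\nu$ be bounded and piecewise continuous, with $\nu\ge\epsilon$ for some $\epsilon\in(0,1]$. On a filtered space with a Brownian motion $B$, associate to each stopping time $\tau\le T$ the processes
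$$U_t=\mathbb E_t[G(\tau)],\qquad Y_t=x^U_t+\int_0^t\nu\,dB. \tag{3.1}$$
We say that $\tau$ *solves the reduced game* if $\tau=\operatorname{hit}(Y)$.

### 3.1. Uniqueness and the Reflected Control Problem

**Lemma 3.1.** *The problem*
$$u_t+\omega(u-g)u_y+\tfrac12\nu^2u_{yy}=0\quad(y>0),\qquad u(t,0)=G(t),\qquad u(T,y)=G(T)$$
*has a solution, locally $W^{1,2}_p$ in the interior for all $p<\infty$, with $u$ and $u_y$ continuous on $[0,T]\times[0,\infty)$. It satisfies $|u|\le\|G\|_\infty$ and $T\|\omega u_y\|_\infty\le\Lambda/\epsilon^2$, where $\Lambda$ depends only on $T,\omega,g,G$.*

The proof is in the Appendix.

**Lemma 3.2.** *For any $\tau$ in (3.1), let $\tilde\tau=\operatorname{hit}(Y)$. On $\{t\le\tilde\tau\}$,*
$$U_t-u(t,Y_t)=\mathbb E_t\Big[e^{\int_t^{\tilde\tau}\omega u_y(s,Y_s)ds}\,\big(G(\tau)-G(\tilde\tau)\big)\Big]. \tag{3.2}$$
*The reduced game has exactly one solution $\tau^\nu$. It is the hitting time of the solution of $dY=\omega(u(t,Y)-g)\,dt+\nu\,dB$ with $Y_0=y_0$.*

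*Proof.* By the Itô–Krylov formula [14], $\Delta=U-u(\cdot,Y)$ has drift $-\omega u_y\Delta$ up to $\tilde\tau$. Also $\Delta_{\tilde\tau}=\mathbb E_{\tilde\tau}[G(\tau)-G(\tilde\tau)]$. This proves (3.2).

If $\tau=\tilde\tau$, then $\Delta=0$, so $Y$ solves the stated Lipschitz equation until $\tau$. Conversely, along the solution of that equation, $u(t,Y_t)$ stopped at $\operatorname{hit}(Y)$ is a bounded martingale with terminal value $G(\operatorname{hit}(Y))$. ∎

Now reflect this diffusion at $0$, call the result $\tilde Y$, and put $v^\nu_t=u(t,\tilde Y_t)$ and $n_t=\int_0^t\nu\,dB$. Then
$$\tau^\nu=\operatorname{hit}(x^{v^\nu}+n),\qquad v^\nu_t=U_t\quad\text{for }t<\tau^\nu. \tag{3.3}$$

**Lemma 3.3.** *The potential has minimizers, and the $L^2$ distance from $v^\nu$ to the set of minimizers tends to $0$ in probability as $\|\nu\|_\infty\to0$.*

*Proof.* Define
$$V(t,y)=-G(T)y-\int_t^T\big[\omega(\tfrac12u^2-gu)+\tfrac12\nu^2u_y\big](s,y)\,ds .$$
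The equation for $u$ gives $V_y=-u$. For a progressive square integrable $v$, let $L_t=\max_{s\le t}(x^v_s+n_s)^-$ and $Y=x^v+n+L$. Since $V_y(t,0)=-G(t)$, Itô's formula yields
$$\mathbb E\Big[\frac12\int_0^T\omega v^2dt+\int_0^TG\,dL-G(T)Y_T\Big]=V(0,y_0)+\frac12\,\mathbb E\int_0^T\omega\,\big(v-u(t,Y_t)\big)^2dt .$$
Hence $v^\nu$ minimizes the left side. After integration by parts, that side is a constant plus the expectation of $J(v)$ with $L$ in place of $L^v$. Since $|L-L^v|\le\sup|n|$, we obtain
$$\mathbb E[J(v^\nu)-\inf J]\le C\|\nu\|_\infty .$$

The functional $J$ is coercive, and its second term is continuous along weakly convergent sequences. Every minimizing sequence therefore has a subsequence converging weakly to a minimizer. The quadratic terms converge too, so the convergence is strong. The claim follows. ∎

### 3.2. Minimizers and the Small Noise Limit

**Lemma 3.4.** *Let $v$ be a minimizer and $x=x^v$.*

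*(a) On $[0,\theta_v)$, $v$ is Lipschitz, $v=g$ on $\{x=0\}$, and $v'=g'1_{\{x=0\}}$ a.e.*

*(b) If $G$ is strictly increasing, then $\theta_v=\operatorname{hit}(x)$ and $v=G(\theta_v)$ on $[0,\theta_v)$. Thus $\Gamma(\theta_v)\le y_0$, with equality if $\theta_v<T$. Moreover, almost every $y_0$ is regular.*

*Proof.* (a) Perturb $x$ by a small multiple of $\varphi\in C_c^\infty(0,\theta_v)$. This leaves $L^v$ unchanged if the perturbation is nonnegative, or if it is supported in $\{x>0\}$. Hence $\int v\varphi'\ge0$ for $\varphi\ge0$, and $\int v\varphi'=0$ in the second case. So $v$ is nonincreasing, and it is locally constant on $\{x>0\}$.

A zero $t<\theta_v$ of $x$ is a local minimum, so $v(t-)\le g(t)\le v(t+)$. Thus $v$ is continuous there and equals $g$. The increment of $v$ over an interval is therefore the increment of $g$ between the first and last zeros of $x$ in that interval, or $0$ if there are none. This proves (a).

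(b) Let $\theta=\operatorname{hit}(x)\le\theta_v$, and let $v_0$ be the value of $v$ on $[0,\theta)$. Perturb $v$ on a short initial interval so that $x$ is afterwards shifted by $\lambda$. The running minimum of $x$ is negative exactly after $\theta_v$, and nonpositive exactly from $\theta$ on, up to a null set of times. Hence the right and left derivatives of $J$ at $\lambda=0$ are $v_0-G(\theta_v)$ and $v_0-G(\theta)$. It follows that $G(\theta_v)\le v_0\le G(\theta)$, which forces $\theta=\theta_v$ and $v_0=G(\theta_v)$.

The same computation shows that, with $v$ fixed, $J(v)$ has derivative $G(T)-G(\theta_v)$ with respect to $y_0$. The function $y_0\mapsto\min J$ is Lipschitz. Wherever it is differentiable, its derivative equals $G(T)-G(\theta_v)$ for every minimizer, so $y_0$ is regular. ∎

**Lemma 3.5.** *Let $v$ be a minimizer. Suppose that a law $\mu$ on $[0,T]$ does not charge $\{x^v>0\}\cap[0,t_v)$, and that*
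$$v(t)\,\mu((t,T])=\int_{(t,T]}G\,d\mu \tag{3.4}$$
*for a.e. $t<t_v$. Then $\mu((t,T])=\exp(-\int_0^th_v)$ for all $t<t_v$.*

*Proof.* By right continuity, (3.4) holds for all $t<t_v$. Differentiating gives
$$(G-v)\,d\mu=-\mu((t,T])\,dv .$$
On $[0,t_v)$, both measures are carried by $\{x^v=0\}$. On this set $G-v=G-g$ is locally bounded away from zero. Hence $d\mu=h_v\,\mu((t,T])\,dt$. ∎

**Theorem 3.6.** *Assertions (a)–(c) of Theorem 2.2 hold for the law of $\tau^\nu$ as $\|\nu\|_\infty\to0$.*

*Proof.* (a) By Lemma 3.4, every minimizing path is positive before $\theta^*$. If $\theta^*<T$, it takes negative values arbitrarily soon afterwards. Thus $\operatorname{hit}$ is continuous at each such path for the uniform norm, and we conclude by Lemma 3.3 and (3.3).

(b) Now $v^\nu\to v$ in $L^2(dt\otimes\mathbb P)$. Let $\mu$ be a limit law of $\tau^\nu$. By (3.3), it is carried by $(\{x^v=0\}\cap[0,\theta_v])\cup\{\theta_v\}$. Also
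$$\mathbb E[v^\nu_t1_{\{\tau^\nu>t\}}]=\mathbb E[G(\tau^\nu)1_{\{\tau^\nu>t\}}].$$
Passing to the limit gives (3.4) for a.e. $t$, and hence for all $t<\theta_v$. Lemma 3.5 identifies $\mu$ on $[0,t_v)$ and shows that $h_v\ge0$. Under either non-degeneracy condition, no mass lies beyond $t_v$.

(c) The map $v\mapsto L^v_t$ is convex and $G'\le0$, so $J$ is strictly convex. It remains to treat $t_v<\theta_v$. Then $v(t_v)=G(t_v)$, and (3.4) gives $\int_{(t_v,T]}(G-G(t_v))\,d\mu=0$. Therefore $\mu((t_v,T])=0$. ∎

### 3.3. Stability Results

Let $\tau_j\le T$ be stopping times on arbitrary filtered spaces, and let $U^j_t=\mathbb E_t[G(\tau_j)]$. We call $(\tau_j)$ an *asymptotic solution* if there are random variables $R_j\ge0$, tending to $0$ in probability, such that
$$x^{U^j}\ge-R_j\ \text{ on }[0,\tau_j],\qquad x^{U^j}_{\tau_j}\le R_j\ \text{ on }\{\tau_j<T\}. \tag{3.5}$$
Since the paths are uniformly bounded, we may take the $R_j$ uniformly bounded.

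**Proposition 3.7.** *Let $\mu$ be a limit law of an asymptotic solution.*

*(a) If $G$ is strictly decreasing, then $\mu=\mu^*$.*

*(b) If $G$ is strictly increasing, let $\theta_-\le\theta_+$ be the extreme points of the support of $\mu$. Then $\Gamma(\theta_+)\le y_0$, and $\Gamma(\theta_-)\ge y_0$ unless $\theta_-=T$.*

*Proof.* (a) Let $v$ be the minimizer. Adjoin an independent time $\theta\sim\mu^*$, observed when it occurs. By the proof of Theorem 3.6, $\mathbb E_t[G(\theta)]=v(t)$ for $t<\theta$. Moreover $x^v\ge0$ on $[0,\theta]$, and $x^v_\theta=0$ if $\theta<T$. Integration by parts up to $\varrho=\tau_j\wedge\theta$ gives
$$\mathbb E\int_0^\varrho\omega\,(U^j-v)^2dt=\mathbb E\big[(x^{U^j}_\varrho-x^v_\varrho)\,(G(\tau_j)-G(\theta))\big].$$
If $\tau_j<\theta$, the first factor on the right is at most $R_j$ and the second is positive. If $\theta<\tau_j$, the first is at least $-R_j$ and the second is negative. Hence both sides tend to zero.

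Since $\mathbb P(\theta>t)>0$ for $t<t_v$, independence gives $\mathbb E\int_0^{t\wedge\tau_j}(U^j-v)^2ds\to0$ for such $t$. Together with (3.5) and the martingale property of $U^j$, this shows that $\mu$ satisfies the hypotheses of Lemma 3.5. So $\mu=\mu^*$ on $[0,t_v)$. Comparing (3.4) for the two laws gives $\int_{[t_v,T]}(G-G(t_v))\,d\mu=0$. Thus the remaining mass of $\mu$ sits at $t_v$.

(b) By Doob's inequality, $G(\theta_-)-o(1)\le U^j\le G(\theta_+)+o(1)$ uniformly in time, in probability. Each neighborhood of $\theta_\pm$ contains $\tau_j$ with probability bounded away from zero. The first inequality in (3.5), used near $\theta_+$, gives $y_0-\Gamma(\theta_+)\ge0$. The second, used near $\theta_-<T$, gives $y_0-\Gamma(\theta_-)\le0$. ∎

The next result tolerates a fixed error in the threshold, however small the noise, provided the error bound fails only with exponentially small probability.

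**Proposition 3.8.** *Let $G$ be strictly increasing. Let $Y^j$ be given by (3.1) from $\tau_j$ and $\nu_j$, where $\nu_j\ge\epsilon_j>0$ and $\|\nu_j\|_\infty\to0$. Suppose that, for some $\eta>0$, the events*
$$E_j=\{\operatorname{hit}(Y^j-\eta)\le\tau_j\le\operatorname{hit}(Y^j+\eta)\}$$
*satisfy $\mathbb P(E_j^c)=o(e^{-3\Lambda/\epsilon_j^2})$. If $0<y^-<y_0-\eta$ and $y^+>y_0+\eta$ are regular, then every limit law of $\tau_j$ is carried by $[\theta^*(y^-),\theta^*(y^+)]$.*

*Proof.* Put $\Lambda_j=\Lambda/\epsilon_j^2$. Apply (3.2) to $Y^j+\eta$. Until its hitting time,
$$\Delta_t:=U^j_t-u(t,Y^j_t+\eta)\le2\|G\|_\infty e^{\Lambda_j}\,\mathbb P_t(E^c_j).$$
By Doob's inequality, $e^{2\Lambda_j}\sup_t\Delta^+_t\to0$ in probability.

Let $Y^+$ be the diffusion of Lemma 3.2 started at $y^+$, with the same noise. Until one of the two processes hits zero, the noise cancels in their difference, and the bound on $u_y$ gives
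$$Y^+_t-(Y^j_t+\eta)\ge(y^+-y_0-\eta)e^{-\Lambda_j}-Ce^{\Lambda_j}\sup_s\Delta_s^+ .$$
The right side is positive with probability tending to one. On this event and $E_j$, we have $\tau_j\le\operatorname{hit}(Y^+)$. By Theorem 3.6, $\operatorname{hit}(Y^+)\to\theta^*(y^+)$ in probability.

For the lower bound, use $Y^j-\eta$ and the diffusion started at $y^-$, and reverse the inequalities. ∎

## 4. Reduction of the Bubble Game: Proof of Theorem 2.2

Steps 1–3 apply to both games. The constants do not depend on $N$ or $\sigma$.

*Step 1: The price forecast.* Let $\bar\xi$ be the average of $\xi$ over the players who have entered. Then $\bar\alpha=-aM/F+pM+q+\bar\xi$, and
$$dM=dI+F\bar\alpha\,dt+\Phi^{-1}\nu\,dB. \tag{4.1}$$
In the MFG, $\nu=\varepsilon\Phi F$. In the finite game, $\nu=\sigma\Phi\sqrt{F/N}$ and $dB=(NF)^{-1/2}\sum_i1_{\{t\ge t^i\}}dW^i$. Define
$$f_t=\frac1{2\kappa}\mathbb E_t\int_{(t,T]}e^{-\int_t^sa}\,dS_s,\qquad w_t=\frac1{2\kappa}\mathbb E_t\int_{(t,T]}e^{-\int_t^sr}\,dS^b_s,\qquad \hat w=f-pM-q .$$
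The total variation of $S^b$ is at most $2\gamma_T$, so $|w|\le K$, for large $N$ in the finite game.

There is a martingale $m$ with $df=af\,dt-dS/(2\kappa)+dm$. By (2.2) and (4.1),
$$d\hat w=\big(a\hat w-(a-r)\bar\xi\big)dt-\frac{dS^b}{2\kappa}+d\hat m,\qquad \hat w_T=0, \tag{4.2}$$
where $d\hat m=dm-p\Phi^{-1}\nu\,dB$. Thus $\hat w$ is bounded, and then so is $\hat m-\hat m_0$.

The process $w$ solves (4.2) with $w$ in place of both $\hat w$ and $\bar\xi$, and with another martingale. Therefore
$$\hat w_t-w_t=\mathbb E_t\int_t^Te^{-\int_t^sa}(a-r)(\bar\xi-w)\,ds. \tag{4.3}$$
Let $[\,\cdot\,]_K$ be the projection onto $[-K,K]$, and put $\bar e=\bar\xi-[\hat w]_K$. Since $|[\hat w]_K-w|\le|\hat w-w|$, Gronwall's lemma applied to $s\mapsto\mathbb E_t|\hat w_s-w_s|$ gives
$$|\bar\xi_t-w_t-\bar e_t|\le C\,\mathbb E_t\int_t^T|\bar e_s|\,ds. \tag{4.4}$$

*Step 2: Removing the exogenous burst.* The density process of $\bar{\mathbb P}$ is the bounded martingale $e^{\int_0^tk}1_{\{t<\tau^e\}}$. It has finite variation, so Brownian motions remain Brownian under $\bar{\mathbb P}$. Compensating the jump of $S^b$ at $\tau^e$ and using Bayes' formula, we find
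$$D_tw_t=\bar{\mathbb E}_t\Big[H_\tau-H_t-\frac{D_\tau\beta_\tau\gamma_\tau}{2\kappa}\Big]=\bar{\mathbb E}_t[G(\tau)]-H_t,\qquad t<\tau^*. \tag{4.5}$$
Put $\mathcal Y=\Phi(M-\zeta F)$, so that $\tau=\operatorname{hit}(\mathcal Y)$. By (4.1),
$$d(\Phi M)=\Phi\,dI+\Phi F(q+\bar\xi)\,dt+\nu\,dB .$$
Insert (4.5) and the definition of $g$. Then, $\bar{\mathbb P}$-a.s. for $t\le\tau$,
$$\mathcal Y_t=x^U_t+\int_0^t\Phi F(\bar\xi-w)\,ds+\int_0^t\nu\,dB+o(1),\qquad U_t=\bar{\mathbb E}_t[G(\tau)]. \tag{4.6}$$
Here $U$ and $x^U$ are built from the limit data. The term $o(1)$ is absent in the MFG. In the finite game it comes from replacing the coefficients by their uniform limits, after integrating by parts the integrals against $dI^N$. It is bounded by a deterministic null sequence.

*Step 3: Completing the square.* Let $\pi^i\,dt=d\langle m,W^i\rangle$. Itô's formula for $\kappa a(X^i)^2-2\kappa fX^i$ gives
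$$\begin{aligned}\mathcal C^i={}&\kappa a_{t^i}(\iota^i)^2-2\kappa f_{t^i}\iota^i+\kappa\int_{t^i}^T\big[(\xi^i-\hat w)^2-f^2+a\sigma^2-2\sigma\pi^i\big]dt\\&+2\kappa\sigma\int_{t^i}^T(aX^i-f)\,dW^i-2\kappa\int_{(t^i,T]}X^i\,dm .\end{aligned} \tag{4.7}$$

*Step 4: The MFG.* For the representative player, (4.7) holds with $\pi=0$. The common noise adds a martingale and drift terms that do not depend on her control. Her unique optimal control is thus $\xi=[\hat w]_K$.

In equilibrium $\bar e=0$, so $\bar\xi=w$ by (4.4). By (4.6), $\tau$ solves the reduced game under $\bar{\mathbb P}$. For $\varepsilon>0$, Lemma 3.2 and (4.5) then determine $\tau^*$ and $\xi=D^{-1}(U-H)1_{\{t<\tau^*\}}$ as functions of $(B,\tau^e)$.

Conversely, define $\xi$ by this formula from the solution of the reduced game. Then $\xi=w$ by (4.5) and (4.6), and $\hat w=w$ by (4.3), so $\xi$ is optimal. This proves existence and uniqueness. Theorem 3.6 gives the remaining assertions. ∎

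## 5. Convergence of Nash Equilibria: Proof of Theorem 2.3

### 5.1. The Equilibrium Condition

For a square integrable variable $Z$, let $\nabla^iZ$ denote the $dW^i$-integrand of the martingale $\mathbb E_t[Z]$. Orthogonality of the $W^i$ gives
$$\sum_i\mathbb E_t\int_t^T|\nabla^iZ|^2\,ds\le\operatorname{Var}_t(Z). \tag{5.1}$$
Suppose that player $i$ switches to $\tilde\alpha$. By Girsanov's theorem, her cost changes by
$$\tilde{\mathbb E}\int_{t^i}^T\big[\mathcal H^i_t(\tilde\alpha_t)-\mathcal H^i_t(\alpha^i_t)\big]dt,\qquad \mathcal H^i(\alpha)=\kappa\alpha^2+\Big(\frac{\nabla^i\mathcal C^i}\sigma-\frac{\delta X^i}{NF}\Big)\alpha, \tag{5.2}$$
where $\tilde{\mathbb E}$ refers to the new, equivalent measure. Hence a profile is a Nash equilibrium if and only if each $\alpha^i$ minimizes $\mathcal H^i$ over the admissible values, $dt\otimes\mathbb P$-a.e. Existence is deduced from this in the Appendix.

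Fix a Nash equilibrium. For $t\ge t^i$ put
$$e^i=\xi^i-[\hat w]_K,\qquad A^i=(\xi^i-\hat w)^2-([\hat w]_K-\hat w)^2,\qquad z^i=\nabla^i\int_{t^i}^TA^i\,dt .$$
These quantities, and $\rho^i,\tilde\rho^i$ below, are set to zero before entry. Let $Z_0=\int_0^T\big(([\hat w]_K-\hat w)^2-f^2\big)dt$. Computing $\nabla^i\mathcal C^i$ from (4.7), we obtain $\xi^i=[\hat w+\rho^i]_K$, where
$$\rho^i=\tilde\rho^i-\frac{z^i}{2\sigma},\qquad \tilde\rho^i=\frac{X^i\pi^i}\sigma+\frac{\delta'X^i}{NF}-\frac{\nabla^iZ_0}{2\sigma}+\nabla^i\int_{t^i}^T\pi^i\,dt. \tag{5.3}$$
The projection inequality, applied at $\hat w$ and at $\hat w+\rho^i$, gives
$$(e^i)^2\le A^i\le2\rho^ie^i-(e^i)^2\le(\rho^i)^2. \tag{5.4}$$
Both $e^i$ and $A^i$ are uniformly bounded.

### 5.2. How Pivotal the Players Can Be

Let $|X_t|$ be the Euclidean norm of the vector of inventories.

**Lemma 5.1.** *(a) For every $\sigma>0$, $\mathbb E\int_0^T\bar e^2\,dt\to0$ as $N\to\infty$.*

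*(b) Given $R$, there are $\sigma_1$ and $C$ with the following property. For $\sigma\ge\sigma_1$, all large $N$ and every $t$,*
$$\mathbb E_t\Big(\int_t^T\bar e^2\,ds\Big)^{1/2}\le\frac C{\sqrt N}\qquad\text{on }\Omega_t:=\{|X_t|\le R\sigma\sqrt N\}.$$

*Proof.* For (a), take $t=0$ and let $R$ and all constants depend on $\sigma$, so that $\Omega_0$ is the whole space. For (b), take $\sigma\ge1$ and $N\ge\sigma^2$; the constants then do not depend on $\sigma$. We work on $\Omega_t$.

*Step 1: The total influence is bounded.* Put
$$\Pi_i=\frac1N+\mathbb E_t\int_t^T\big(|\pi^i|^2+\sigma^{-2}|\nabla^iZ_0|^2\big)ds,\qquad d_i=1+\frac{|X^i_t|+|\iota^i|}\sigma .$$
The increments of $\hat m$ are bounded and $\nu\le C$, so $\operatorname{Var}_t(m_T)\le C$.

By (4.1), for $s\ge t$ the variable $f_s=p_sM_s+q_s+\hat w_s$ is a sum of two terms. One is known at time $t$ and bounded by $C|M_t|\le C\sigma$. The other has a bounded conditional fourth moment. Hence $\operatorname{Var}_t(Z_0)\le C\sigma^2$. By (5.1) and (MA3),
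$$\sum_i\Pi_i\le C,\qquad\sum_id_i^2\le CN,\qquad\sum_id_i\sqrt{\Pi_i}\le C\sqrt N. \tag{5.5}$$
By (5.1) again, the last term in (5.3) satisfies $\mathbb E_t\int_t^T|\cdot|^2ds\le T\Pi_i$. Finally, Gronwall's lemma gives
$$\sup_{s\ge t}|X^i_s|\le C\sigma(d_i+\Xi_i),\qquad \Xi_i=\sup_{s\ge t}|W^i_s-W^i_t|+\sup_{s\ge t}\Big|\int_t^s\sqrt F\,dB\Big|. \tag{5.6}$$
The variables $\Xi_i$ have uniform conditional Gaussian tails.

*Step 2: Proof of (a).* Let $\tilde{\mathbb P}$ give $W^i$ the bounded drift $-e^i/\sigma$. Its density is bounded in $L^4$. By Girsanov's theorem, (5.4), Hölder's inequality and (5.6),
$$\mathbb E\int_0^TA^i\,dt=\tilde{\mathbb E}\int_0^T\Big(A^i+\frac{z^ie^i}\sigma\Big)dt\le2\,\tilde{\mathbb E}\int_0^T\tilde\rho^ie^i\,dt\le C\Big\|\int_0^T|\tilde\rho^i|\,dt\Big\|_{L^{4/3}}\le Cd_i\sqrt{\Pi_i}.$$
Since $\bar e^2\le CN^{-1}\sum_iA^i$, (5.5) gives $\mathbb E\int_0^T\bar e^2dt\le CN^{-1/2}$.

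*Step 3: Proof of (b).* Put $\mathfrak a_i=\mathbb E_t\int_t^TA^i\,ds$. Since $A^i$ is bounded, (5.1) gives $\mathbb E_t\int_t^T|z^i|^2ds\le C\mathfrak a_i$.

Now use $A^i\le C\min(1,|\rho^i|^2)$ and (5.3). For the term $X^i\pi^i/\sigma$, apply (5.6) on $\{\Xi_i\le\log N\}$. The complement has conditional probability at most $C/N$. We obtain
$$\mathfrak a_i\le C(d_i^2+\log^2N)\,\Pi_i+C\sigma^{-2}\mathfrak a_i .$$
For $\sigma\ge\sigma_1$ the last term can be absorbed. Also $\mathfrak a_i\le C$, and $\min(1,x+y)^{2/3}\le\sqrt x+y^{2/3}$. The Burkholder–Davis–Gundy and Doob inequalities with exponent $3/2$ therefore give
$$\mathbb E_t\Big(\int_t^T|z^i|^2ds\Big)^{1/2}\le C\mathfrak a_i^{2/3}\le Cd_i\sqrt{\Pi_i}+C(\Pi_i\log^2N)^{2/3}.$$
By (5.5), the sum over $i$ is at most $C\sqrt N+CN^{1/3}\log^{4/3}N\le C\sqrt N$.

By Cauchy–Schwarz and (5.6), $\mathbb E_t(\int_t^T|\tilde\rho^i|^2ds)^{1/2}\le Cd_i\sqrt{\Pi_i}$, and these terms also sum to at most $C\sqrt N$. Since $|\bar e|\le CN^{-1}\sum_i|\rho^i|$, the claim follows. ∎

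### 5.3. Conclusion of the Proof

*Step 1: Cases (i) and (ii).* By Lemma 5.1(a), (4.4) and (4.6), $\sup_{t\le\tau}|\mathcal Y_t-x^U_t|\to0$ in $\bar{\mathbb P}$-probability. Thus, for every $\sigma>0$, the equilibrium burst times form an asymptotic solution. Case (i) follows from Proposition 3.7(a).

In case (ii), exactly one $\theta$ satisfies $\Gamma(\theta)\le y_0$ with equality unless $\theta=T$. By Lemma 3.4(b), $y_0$ is regular and this date is $\theta^*(y_0)$. Proposition 3.7(b) gives $\theta_-=\theta_+=\theta^*(y_0)$.

*Step 2: The null set in case (iii).* The function $\theta^*$ is nondecreasing on the regular points, because the diffusions of Lemma 3.2 with different starting points do not cross. We take $y_0$ to be regular, a continuity point of $\theta^*$, not a critical value of $\Gamma$, and different from $\Gamma(T)$. By Lemma 3.4 and Sard's theorem, this excludes a null set.

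If $\theta^*(y_0)<T$, then $\Gamma(\theta^*(y))=y$ for nearby regular $y$. Hence $\Gamma'(\theta^*(y_0))\ge0$, and this derivative is not zero. Choose an interval $\mathcal N\subset(0,T)$ around $\theta^*(y_0)$ on which $\Gamma$ is strictly increasing. If $\theta^*(y_0)=T$, then $\Gamma(T)<y_0$, and we choose an interval $\mathcal N=(T',T]$ on which $\Gamma<y_0$.

In both cases, Proposition 3.7(b) shows that a limit burst law carried by $\mathcal N$ equals $\delta_{\theta^*(y_0)}$. Fix regular points $y^\pm>0$ and $\eta>0$ such that $\theta^*(y^\pm)\in\mathcal N$, $y^-<y_0-\eta$ and $y^+>y_0+\eta$. It remains to show that every limit burst law is carried by $[\theta^*(y^-),\theta^*(y^+)]$.

*Step 3: Absorbing the strategic effect in the noise.* Put $\vartheta=\sqrt{NF}\,\bar e/\sigma$, so that $\nu\vartheta=\Phi F\bar e$. Define
$$\frac{d\mathbb Q}{d\bar{\mathbb P}}=\mathcal Z_T,\qquad\mathcal Z=\mathcal E\Big(-\int_0^\cdot\vartheta\,dB\Big),\qquad B^{\mathbb Q}=B+\int_0^\cdot\vartheta\,ds .$$
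Under $\mathbb Q$, the inventories follow (2.1) and (2.3) with $\xi^i-\bar e$ in place of $\xi^i$, and $|\xi^i-\bar e|\le3K$. Gronwall's lemma gives $\sup_t|X_t|\le C(\sqrt N+\sigma\sup_t|\mathcal W_t|)$, where $\mathcal W$ is the vector of $\mathbb Q$-Brownian increments since entry.

Since $\mathbb E^{\mathbb Q}\exp(|\mathcal W_T|^2/4T)\le2^{N/2}$, Doob's inequality provides $R$, independent of $\sigma\ge1$, with
$$\mathbb Q\big(\sup_t|X_t|>R\sigma\sqrt N\big)\le e^{-N}. \tag{5.7}$$
Use this $R$ in Lemma 5.1(b). On $\Omega_t$,
$$\bar{\mathbb E}_t\Big(\int_t^T\vartheta^2ds\Big)^{1/2}\le\frac C\sigma. \tag{5.8}$$

Let $\varrho$ be the first time that $\int_t^\cdot\vartheta^2ds$ reaches $1/\sigma$, capped at $T$. Then $\bar{\mathbb P}_t(\varrho<T)\le C\sigma^{-1/2}$ and $\bar{\mathbb E}_t(\mathcal Z_\varrho/\mathcal Z_t-1)^2\le e^{1/\sigma}-1$. Therefore
$$\bar{\mathbb E}_t|\mathcal Z_T/\mathcal Z_t-1|=2\,\bar{\mathbb E}_t(1-\mathcal Z_T/\mathcal Z_t)^+\le C\sigma^{-1/2}.$$
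Consequently $U^{\mathbb Q}_t=\mathbb E^{\mathbb Q}_t[G(\tau)]$ satisfies
$$|U_t-U^{\mathbb Q}_t|\le C\sigma^{-1/2}\qquad\text{on }\Omega_t. \tag{5.9}$$

*Step 4: Comparison.* Let $Y=x^{U^{\mathbb Q}}+\int_0^\cdot\nu\,dB^{\mathbb Q}$. On $\Omega_t$, the right side of (4.4) is at most $CN^{-1/2}$. Outside the event in (5.7), (4.6) and (5.9) thus give
$$\sup_{t\le\tau}|\mathcal Y_t-Y_t|\le C\sigma^{-1/2}+o(1).$$
Moreover $\nu\ge\epsilon_N:=c_0\sigma/\sqrt N$, where $c_0>0$ does not depend on $\sigma$.

Choose $\sigma_0\ge\sigma_1$ with $C\sigma_0^{-1/2}<\eta$ and $c_0^2\sigma_0^2>3\Lambda$. For $\sigma\ge\sigma_0$ and large $N$,
$$\operatorname{hit}(Y-\eta)\le\tau\le\operatorname{hit}(Y+\eta)$$
outside an event of $\mathbb Q$-probability $e^{-N}=o(e^{-3\Lambda/\epsilon_N^2})$. Proposition 3.8 shows that all limit laws of $\tau$ under $\mathbb Q$ are carried by $[\theta^*(y^-),\theta^*(y^+)]$.

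Finally, (5.8) at $t=0$ shows that $\log\mathcal Z_T$ is tight under $\bar{\mathbb P}$. Events whose $\mathbb Q$-probabilities tend to zero therefore have $\bar{\mathbb P}$-probabilities tending to zero. The same conclusion thus holds under $\bar{\mathbb P}$, and Step 2 completes the proof. ∎

## 6. Revisiting the Bubble Model

### 6.1. Deterministic Burst Dates

**Example 6.1 (Fixed entry and a complete crash).** Let $F\equiv1$, $\beta\equiv1$, $b>0$ and $2c>\delta$. This covers the parameters of all numerical scenarios in [19] that contain a bubble.

Here $r'=(r+\delta')r-\phi/\kappa$ and $r(T)>0$. Hence $r>0$, and $G$ is strictly increasing by (2.4). With $\psi_t=\omega_t-r_t\int_0^t\omega\,ds$, one computes
$$\Gamma'=D\Big[\zeta(r+\delta')\,\omega+\frac{\gamma\psi}{2\kappa}\Big],\qquad \psi'\ge(r+\delta')\psi,\qquad\psi_0=1 .$$
So $\Gamma'>0$. By Theorem 2.3(ii), all Nash equilibria have the same limiting burst date, for every $\sigma>0$ and every $\iota_0>\zeta$.

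**Example 6.2 (Several equilibria and an equal-area rule).** Let $F\equiv1$, $\delta=k=0$ and $c=\sqrt{\phi\kappa}>0$. Let $\beta<1$ be constant, $b>0$, and $\gamma_T<2c\zeta$. Then $r=a=c/\kappa$, the function $G$ is strictly increasing, and $g=H+a\zeta D>G(T)$.

The path $x^v$ is strictly decreasing whenever $v\le G(T)$. By Section 4, the deterministic burst dates are therefore the roots $\theta<T$ of $\Gamma(\theta)=y_0$, together with $T$ if $\Gamma(T)\le y_0$. Now $\Gamma(0)=0$, $\Gamma>0$ on $(0,T]$, and
$$\Gamma'(\theta)=\omega_\theta(g-G)(\theta)-G'(\theta)\int_0^\theta\omega\,dt,\qquad g-G\le2a\zeta,\qquad G'\ge\frac{(1-\beta)Db}{2\kappa}.$$
A high and narrow peak of $b$ at an interior time makes $\Gamma'$ negative there, while respecting the bound on $\gamma_T$. There are then at least three deterministic equilibria for an interval of values of $y_0$.

We identify the selected one. Minimizers satisfy $v\le G(T)$, since truncation lowers $J$. For every $\theta$,
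$$J(v)\le\frac12\int_0^T\omega(v-G(T))^2dt+\int_\theta^Tx^v\,dG,$$
with equality when $v$ is a minimizer and $\theta=\theta_v$. The right side is minimized by $v=G(\cdot\vee\theta)$. Its minimum vanishes at $\theta=T$ and has derivative $-G'(\theta)(y_0-\Gamma(\theta))$. Hence, for regular $y_0$,
$$\theta^*(y_0)\in\operatorname*{arg\,max}_{\theta\in[0,T]}\int_0^\theta\big(y_0-\Gamma(s)\big)\,dG(s).$$
This is Maxwell's equal-area rule. As the initial inventory increases, the selected date jumps from an early equilibrium to a late one when the two $dG$-weighted areas between $\Gamma$ and the level $y_0$ balance.

### 6.2. Random Burst Dates: Proof of Corollary 2.4

Here $a=p=q=0$, $r=-\delta'$ and $\Phi=1$. The functions $D,H,G$ do not depend on $F$, and $G$ is strictly decreasing by (2.4).

Let $\theta$ have hazard rate $h$ on $[0,T)$ and its remaining mass at $T$. Put $v(t)=\mathbb E[G(\theta)\mid\theta>t]$ for $t<T$, and $v(T)=G(T)$. Then $v\in C^1$, $v<G$ on $[0,T)$, and $v'=-h(G-v)$. The function $w=(v-H)/D$ is negative and satisfies $|w|\ge\gamma/(2\kappa)$.

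By the assumption on $t_1$, there is a smooth $\chi:[0,T]\to[0,1]$ which equals $1$ near $0$, vanishes exactly on $[t_1,T]$, and satisfies $\int_0^T\chi|w|\,dt=\iota-\zeta$. Define
$$\ell_t=\iota+\int_0^t\chi w\,ds,\qquad F(t)=\exp\Big(-\int_t^T\frac{(1-\chi)|w|}{\iota-\ell}\,ds\Big).$$
Then $F$ satisfies (MA2). Moreover $x^v=F\,(\ell-\zeta)$, since both sides start at $y_0$ and have derivative $(\iota-\zeta)F'+Fw$. So $x^v$ is positive before $t_1$ and zero afterwards.

We check that $v$ minimizes $J$. For any $\tilde v$, use in turn $G\ge v$, then $dv\le0$ with $L^{\tilde v}\ge-x^{\tilde v}$, and finally $x^v\,dv=0$:
$$-\int G'L^{\tilde v}dt=\int(G-G(T))\,dL^{\tilde v}\ge-\int L^{\tilde v}dv\ge\int x^{\tilde v}dv=\int\omega(\tilde v-v)(G(T)-v)\,dt .$$
Since $L^v=0$, this gives $J(\tilde v)\ge J(v)+\frac12\int\omega(\tilde v-v)^2dt$.

On $[t_1,T]$ we have $g=v$. Hence $t_v=\theta_v=T$ and $h_v=h$, and Theorem 2.3(i) gives the convergence.

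Finally, any MFG equilibrium with $\varepsilon=0$ defines a constant asymptotic solution, by Section 4. Its burst law is $\mu^*$ by Proposition 3.7(a). This is not a Dirac mass when $h\not\equiv0$. ∎

## 7. Concluding Remarks

One potential resolves both the multiplicity and the non-existence of deterministic burst dates. In Example 6.2 it chooses between an early and a late crash. In Corollary 2.4, new entrants exactly offset the sales of the incumbents. The market then stays at the threshold, and the crash risk adjusts to keep it there.

Three questions remain open here. We do not prove finite-player selection when $G$ is not monotone, or when there are several equilibria and $\sigma$ is small. Nor do we treat nonlinear price impact, where the average inventory need not determine the aggregate dynamics.

## Appendix

### A.1. Proof of Lemma 3.1

Let $P_{t,s}$ be the heat semigroup on $(0,\infty)$, killed at $0$, with variance $\int_t^s\nu^2$. It satisfies $\|\partial_yP_{t,s}\varphi\|_\infty\le\|\varphi\|_\infty/(\epsilon\sqrt{s-t})$. For $\tilde u=u-G$, the problem reads $\tilde u(T)=0$ and
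$$\tilde u(t)=P_{t,t'}\tilde u(t')+\int_t^{t'}P_{t,s}\big[\omega(\tilde u+G-g)\tilde u_y+G'\big](s)\,ds,\qquad t<t'.$$
Picard iteration solves this among bounded continuous functions with bounded continuous $y$-derivative. The length of the time step depends only on the data and $\|\tilde u(t')\|_{C^1}$. The source term is bounded, so $u$ is locally $W^{1,2}_p$ [16, Chapter IV].

The Itô–Krylov formula represents $u$ as the expectation of $G$ at a hitting time. Hence $|u|\le\|G\|_\infty$. Let $\mathfrak m$ be the supremum of $|u_y|$ on a closed interval of existence $[t_0,T]$. Taking $t'=T\wedge(t+\lambda\epsilon^2)$ gives
$$\mathfrak m\le\frac C{\sqrt\lambda\,\epsilon^2}+C\sqrt\lambda\,(1+\mathfrak m).$$
For small fixed $\lambda$ this yields $\mathfrak m\le C/\epsilon^2$. The solution therefore extends to $[0,T]$. ∎

### A.2. Existence of Nash Equilibria

We use a compactness argument for Markov strategies, in the spirit of [3]. Fix $N$ and consider the state $(t,X_t,j_t)$, where $j_t=1_{\{t\ge\tau^*\}}$. Let $\mathcal O$ be the open set of states such that $t\in(0,T)$ is not an entry time, and either $j=1$ or $M>\zeta F(t)$. Only the coordinates of players who have entered are retained. The state lies in $\mathcal O$ for almost every $t$.

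For a Borel feedback $\xi=\psi(t,x,j)$ with values in $[-K,K]^N$, let $V^i_\psi$ be the expected future cost of player $i$. It is bounded by $C(1+|x|^2)$, uniformly in $\psi$. In $\mathcal O$, after her entry, it solves the linear equation
$$\begin{aligned}\partial_tV+\tfrac{\sigma^2}2\Delta V+\alpha\cdot\nabla_xV&+\kappa(\alpha^i)^2+\phi(x^i)^2-x^i\big(\delta\bar\alpha+b1_{\{j=0\}}\big)\\&+k1_{\{j=0\}}\big(V(t,x,1)+\beta\gamma x^i-V(t,x,0)\big)=0 .\end{aligned}$$
The drift and the source are locally bounded, uniformly in $\psi$. The interior $W^{1,2}_p$ estimates [16, Chapter IV] therefore bound $V^i_\psi$ and $\nabla_xV^i_\psi$ in Hölder norm on compact subsets of $\mathcal O$, uniformly in $\psi$.

Define $\psi^n$ backward in time, in steps of length $1/n$. At $(t,x,j)$, player $i$ minimizes $\mathcal H^i$ in (5.2), with $\nabla^i\mathcal C^i/\sigma$ replaced by $\partial_{x^i}V^i_{\psi^n}(t+1/n,x,j)$, or by $0$ where this is undefined. The definition is not circular, since that derivative depends only on $\psi^n$ after time $t+1/n$.

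Along a subsequence, $V^i_{\psi^n}$ and its gradient converge locally uniformly to some $V^i$ and its gradient. The minimizer of $\mathcal H^i$ is continuous in the gradient. Hence $\psi^n$ converges pointwise in $\mathcal O$ to the feedback $\psi$ obtained from $\partial_{x^i}V^i(t,x,j)$.

By bounded convergence, from every initial state the Girsanov densities of $\psi^n$ relative to $\psi$ tend to $1$ in $L^2$. The costs converge as well, so $V^i=V^i_\psi$. The Itô–Krylov formula now gives $\nabla^i\mathcal C^i=\sigma\,\partial_{x^i}V^i_\psi$. By (5.2), $\psi$ is a Nash equilibrium against all admissible deviations. ∎
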